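# Sharp Settling-Time Bounds for Inverse-Optimal Fixed-Time Control of Fully Actuated Systems under Identification Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what becomes of the convergence deadline when a fixed-time inverse-optimal cost is built from an identified model and then minimized on the true plant. Under a positivity margin on the cost and a sector bound of any width on the identification error, optimal trajectories are first shown to exist and to reach the origin exactly in fixed time. The worst-case settling time is then determined for a constant invertible input matrix, a quadratic design function, a globally Lipschitz model, and a low-order decay exponent $1/2<\gamma_1<1$. For errors of size at most $\Delta$ and Lipschitz constant at most $L$, and trajectories whose remaining cost stays within a factor $1+\varepsilon\le2$ of optimal, it is of order
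$$1+\Lambda(L_*)+\varepsilon\Lambda(L),\qquad \Lambda(M)=\min\{M,\;M^{2\gamma_1-1}\Delta^{2-2\gamma_1}\}.$$
Here $L_*=0$ in dimension one, $L_*=L/\log^2(e+L)$ in dimension two, and $L_*=L$ in higher dimensions. In particular, from dimension two on, no bound on the size of the error alone guarantees a deadline. Finally, the bounds are evaluated for an example.

## I. Introduction

Fixed-time control requires the state to reach the origin before a deadline that does not depend on the initial condition [2]. Inverse-optimal design makes this requirement compatible with optimality: a Lyapunov decay is prescribed, and a running cost is constructed for which that decay is optimal [3], [4]. The construction needs the drift of the plant.

Integral reinforcement learning (IRL) evaluates a given cost from measured trajectories without using the drift [5]. Vu, Bach, and Doan [1] combined the two ideas. They identify the drift, construct the fixed-time cost from the identified model, and train a critic on data from the plant. The cost thus belongs to one system and is minimized on another. Unless the model is exact, the optimum sought by the critic is in general different from the designed feedback.

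Existing results do not determine how fast this optimum converges. In [1], the identification error enters an additive Lyapunov residual, and the learning system is shown to reach a neighborhood of the origin. Vu [6] added online identification, again with practical convergence. Lin *et al.* [7] and Moldenhauer *et al.* [8] studied model mismatch for controllers that are optimal for the model, whereas the controller here is optimal for the plant. Gugat *et al.* [9] obtained finite-time arrival from nonsmooth tracking costs. Weng *et al.* [10] proved finite-time convergence of optimal trajectories for known linear systems, and left fixed-time convergence and model perturbations as extensions.

This leaves a basic question about the scheme of [1]: *if learning succeeds, how late can the state arrive, and which measure of identification accuracy controls the delay?*

This paper answers the question in three steps. First, under a positivity margin and a sector bound, optimal and nearly optimal trajectories of the true plant are shown to converge exactly in fixed time. Second, for quadratic designs with a constant invertible input matrix (Assumption 3), the settling time is bounded in terms of the size of the error, its Lipschitz constant, and the suboptimality. Third, errors attaining these bounds up to constant factors are constructed in every dimension. The results concern the outcome of learning. The critic transient and the event-triggered implementation of [1] are not modeled.

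## II. Problem Formulation and Model-Based Cost

### A. Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
Let $\hat f$ be the identified drift, $\delta:=f-\hat f$ the identification error, and $V$ the design function, denoted $V_d$ in [1].

**Assumption 1.** The maps $f,\hat f,g$ are locally Lipschitz on $\mathbb R^n$, and $f(0)=\hat f(0)=0$. The function $V$ is $C^1$, positive definite, and radially unbounded.

Fix $a,b>0$, $0<\gamma_1<1<\gamma_2$, and $R=R^\top\succ0$. The prescribed decay rate and its deadline are
$$\alpha(s):=as^{\gamma_1}+bs^{\gamma_2},\qquad T_0:=\int_0^\infty\frac{ds}{\alpha(s)}<\infty .$$
Without an argument, $\alpha$ means $\alpha(V(x))$. Define
$$G:=gR^{-1}g^\top,\qquad D:=\nabla V^\top G\nabla V,\qquad \sigma:=\nabla V^\top\hat f+\alpha .$$
For $x\neq0$, the running cost of [1] is
$$\ell(x,u)=\Big(\frac{2\sigma}{D}-1\Big)\nabla V^\top gu+\frac{\sigma^2}{D}-\nabla V^\top\hat f+u^\top Ru. \tag{2}$$

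**Assumption 2 (Feasibility and positivity margin).** There is $\vartheta\in(0,1)$ such that $0<D\le4(1-\vartheta)\alpha$ for all $x\ne0$.

The left inequality is the feasibility condition of [1]. The right one is discussed after Lemma 1.

**Definition 1.** A *process* from $x_0\neq0$ is a solution of (1) on $[0,\tau)$, $\tau\le\infty$, with a locally square-integrable input, such that $x(t)\ne0$ and $x(t)\to0$ as $t\to\tau$. Its *settling time* is $\tau$, and its remaining cost is $S(t):=\int_t^\tau\ell$. Let $V^*(x_0)$ be the infimum of $S(0)$. A process is *$\varepsilon$-optimal* if
$$S(t)\le(1+\varepsilon)V^*(x(t))\quad\text{for all }t<\tau,$$
and *optimal* if this holds with $\varepsilon=0$.

A feedback whose cost is at most $(1+\varepsilon)V^*$ from every state, as in relaxed dynamic programming [11], generates $\varepsilon$-optimal processes. By concatenation of processes, the excess
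$$E(t):=S(t)-V^*(x(t))\ge0$$
is nonincreasing. In particular, $S(0)=V^*(x_0)$ implies optimality.

### B. Structure of the Cost on the True Plant

Write $\|u\|_R^2=u^\top Ru$. For $z\in\mathbb R$, define
$$w:=\nabla V^\top\delta,\qquad q:=\alpha-\frac D4,\qquad u_z:=-\Big(\frac\sigma D+\frac{z-1}2\Big)R^{-1}g^\top\nabla V .$$
The designed feedback of [1] is $u_1$.

**Lemma 1.** *One has $\ell=\|u-u_0\|_R^2+q$. Along (1), for every $z$,*
$$\ell+z\dot V=\|u-u_z\|_R^2+\Psi_z, \tag{3}$$
*where*
$$\Psi_z:=q+z\Big(w-\alpha+\frac D2\Big)-\frac{z^2D}4=(1-z)\alpha-\frac{(1-z)^2D}4+zw .$$

*Proof.* Completing the square in (2), with $\|u_0\|_R^2=\sigma^2/D-\sigma+D/4$, gives the first identity. Moreover,
$$\dot V=w-\alpha+D/2+\nabla V^\top g(u-u_0).$$
Completing the square again gives (3). ∎

If $\delta=0$, then $\Psi_1=0$, so $V^*=V$, the feedback $u_1$ is optimal, and $\dot V=-\alpha$. The supremum of the settling times is then $T_0$.

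Assumption 2 gives $\vartheta\alpha\le q\le\alpha$. Some such condition is needed. If $q(\bar x)<0$ and the error makes $f+gu_0$ vanish at $\bar x$, then resting at $\bar x$ drives the cost to $-\infty$.

## III. Settling Time on the True Plant

### A. Exact Fixed-Time Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $|w|\le\lambda(V)D/4$ for a continuous $\lambda:[0,\infty)\to[0,\bar\lambda]$, and put $\Phi(s):=\int_0^s(1+\lambda)$. Then an optimal process exists from every $x_0\ne0$, and*
$$\frac{\vartheta}{1+\bar\lambda}V\le V^*\le\Phi(V). \tag{4}$$
*Every $\varepsilon$-optimal process satisfies*
$$V(x(t))\le\frac{(1+\varepsilon)(1+\bar\lambda)^2}{\vartheta}V(x_0),\qquad \tau\le\frac{1+\varepsilon}{\vartheta}\int_0^\infty\frac{1+\lambda(s)}{\alpha(s)}\,ds. \tag{5}$$

*(ii) If $|w|\le\eta^2\alpha$ with $0<\eta<1/2$, then every optimal process satisfies $\tau\le\frac{1+2\eta}{1-2\eta}T_0$.*

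*Proof.* (i) Take $z=1+\lambda(V)$. Since $\alpha\ge D/4$,
$$\Psi_z=-\lambda\alpha-\lambda^2D/4+(1+\lambda)w\le0 .$$
The feedback $u_z$ is continuous off the origin and gives $\dot V=w-\alpha-\lambda D/2\le-\alpha$. It therefore generates a process, whose cost is at most $\Phi(V(x_0))$ by (3). For the constant $z=\vartheta/(1+\bar\lambda)$, one has
$$\Psi_z\ge[(1-z)\vartheta-z\bar\lambda]\alpha\ge0 .$$
Hence $zV(x(t))\le S(t)\le S(0)$ on every process. This proves (4) and the first bound in (5).

On an $\varepsilon$-optimal process, $y:=\Phi^{-1}(S/(1+\varepsilon))$ satisfies $0<y\le V$. Therefore
$$(1+\varepsilon)(1+\lambda(y))\dot y=-\ell\le-\vartheta\alpha(y).$$
Separating variables proves the second bound in (5).

For existence, take a minimizing sequence $(x^k,u^k)$. Extend $x^k$ and $p^k:=u^k-u_0(x^k)$ by zero after the settling time. The $x^k$ are uniformly bounded, and the $p^k$ are bounded in $L^2(0,\infty)$. For each $\rho>0$, the $x^k$ have a common modulus of continuity on time intervals where $|x^k|\ge\rho$. Any displacement of size $4\rho$ contains a displacement of size $\rho$ on such an interval, so the sequence is uniformly equicontinuous.

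Along a subsequence, $x^k\to x$ locally uniformly and $p^k\to p$ weakly. Up to its first zero, $x$ solves (1) with $u=u_0(x)+p$, and its cost is at most $V^*(x_0)$ by lower semicontinuity. If $x$ has no zero, then boundedness, uniform continuity, and $\int_0^\infty q(x)\,dt<\infty$ give $x(t)\to0$. Thus the limit is an optimal process.

(ii) The feedback $u_1$ gives $\ell=\alpha$ and $\dot V\le-(1-\eta^2)\alpha$, so $V^*\le V/(1-\eta^2)$. On an optimal process, let $Y:=S-(1-\eta)V$. Then $Y\le\eta(1+2\eta)V$, and (3) with $z=1-\eta$ gives $\dot Y\le-\eta(1-2\eta)\alpha$. Since $Y\to0$, it follows that $Y>0$. Hence $y:=Y/[\eta(1+2\eta)]$ satisfies $\dot y\le-\frac{1-2\eta}{1+2\eta}\alpha(y)$, which proves the claim. ∎

### B. The Worst-Case Settling Time

**Assumption 3 (Quadratic design).** $V=|x|^2/2$, the matrix $g$ is constant and invertible, $\hat f$ is globally Lipschitz, and $\gamma_1>1/2$.

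Any positive-definite quadratic $V$ takes this form in suitable linear coordinates. For such $V$ and constant $g$, feasibility already forces $\operatorname{rank}g=n$. The condition $\gamma_1>1/2$ makes $u_1$ continuous at the origin.

Fix the design and the model. For $\Delta,L>0$ and $0\le\varepsilon\le1$, let $\mathcal T(\Delta,L,\varepsilon)$ be the supremum of $\tau$ over all initial states, all $\varepsilon$-optimal processes, and all errors with
$$\delta(0)=0,\qquad \sup|\delta|\le\Delta,\qquad \operatorname{Lip}\delta\le L. \tag{6}$$
Define
$$\Lambda(M):=\min\{M,\,M^{2\gamma_1-1}\Delta^{2-2\gamma_1}\},\qquad
L_*:=\begin{cases}0,&n=1,\\ L/\log^2(e+L),&n=2,\\ L,&n\ge3.\end{cases}$$
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n,g,R,a,b,\gamma_1,\gamma_2,\vartheta$, and $\operatorname{Lip}\hat f$.

**Theorem 2 (Sharp worst-case settling time).** *Under Assumptions 1–3, for all $\Delta,L>0$ and $0\le\varepsilon\le1$,*
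$$c\,[1+\Lambda(L_*)+\varepsilon\Lambda(L)]\le\mathcal T(\Delta,L,\varepsilon)\le C\,[1+\Lambda(L_*)+\varepsilon\Lambda(L)]. \tag{7}$$
*For $n=1$, moreover,*
$$\sup_{\Delta,L}\mathcal T(\Delta,L,0)=T_1:=\int_0^\infty\frac{dx}{\sqrt{Gq(x)}}<\infty. \tag{8}$$

The proof is given in Sections III-C and III-D. It uses the input $v:=g(u-u_0)$, for which
$$\dot x=F(x)+v,\qquad \ell=v^\top G^{-1}v+q(x),$$
where $F:=F_0+\delta$ and $F_0:=\hat f-(\sigma/D-1/2)Gx$. For $r>0$, set
$$\kappa=\kappa(r):=r^{2\gamma_1-2}+r^{2\gamma_2-2}\ge1,\qquad Q:=\kappa r^2 .$$
On $r/4\le|x|\le4r$, the explicit formulas give
$$cQ\le q\le\alpha\le CQ,\qquad |F_0|\le C\kappa r,\qquad \|\nabla F_0\|\le C\kappa\ \text{ a.e.} \tag{9}$$

### C. Upper Bounds

The planar case needs a packing estimate. It is a quantitative relative of the critical role of the exponent two in the plane, found by Besicovitch and Schoenberg [12] for functions on arcs and by Bates [13] for Sard's theorem.

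**Lemma 2.** *If $N\ge2$ and $y_1,\dots,y_N\in\mathbb R^2$ satisfy $|y_i-y_j|^2\ge|i-j|$, then their diameter is at least $c\sqrt N\log N$, with $c$ absolute.*

*Proof.* One may assume $N\ge256$. Let $d(y)$ be the distance from $y$ to the point set, and let $\nu(y)$ be the least index of a nearest point. Then
$$|\nu(y)-\nu(y')|\le4\,(d(y)+|y-y'|)^2 .$$
Traverse a segment in steps of length $\max\{d/2,1/10\}$, with $d$ evaluated at the start of each step. If $d\le1/5$, the index does not change. Otherwise it changes by at most $9d^2$, while a full step contributes at least $d^2/4$ to $\int d\,ds$. Allowing for a final partial step,
$$|\nu(y)-\nu(y')|\le36\int_{[y,y']}d\,ds+9\max_{[y,y']}d^2. \tag{10}$$

For an index set $I$ and $k\ge0$, define
$$\mu_k(I):=\int_{\nu(y)\in I}\big(1-4^{-k}d(y)\big)_+\,dy .$$
Let $\rho=4^k$, and let $I^+$ consist of the indices within $72\rho^2$ of $I$. We claim that
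$$(\mu_{k+1}-\mu_k)(I^+)\ge\frac\rho4\sqrt{\mu_k(I)}. \tag{11}$$
The set $U=\{d<\rho,\ \nu\in I\}$ has area at least $\mu_k(I)$, so one of its coordinate projections has measure at least $\sqrt{\mu_k(I)}$. On each line over this projection, start in $U$ and advance until $\int d\,ds=\rho^2$. On this segment $d\le2\rho$, since rising from $\rho$ to $2\rho$ requires $\int d\,ds\ge3\rho^2/2$. By (10), $\nu\in I^+$ on the segment. The integrand of $\mu_{k+1}-\mu_k$ is nonnegative, and is at least $d/(4\rho)$ where $d\le2\rho$. Fubini's theorem gives (11).

Let $K$ be the largest integer with $16^{K+2}\le N$. For $0\le k\le K$, let $\beta_k$ be the minimum of $(\mu_{k+1}-\mu_k)(J)/|J|$ over index intervals $J$ of size $16^{k+2}$. Put
$$s_k:=\tfrac14+\textstyle\sum_{j=0}^k\beta_j,\qquad s_{-2}=s_{-1}=\tfrac14 .$$
The points are $1$-separated, so $\mu_0(\{i\})\ge1/4$. Tiling an interval $I$ of size $16^k$ by smaller intervals then gives $\mu_k(I)\ge16^ks_{k-2}$. Each $J$ contains such an $I$ together with $I^+$, so (11) yields $\beta_k\ge2^{-10}\sqrt{s_{k-2}}$. Hence $\sqrt{s_k}\ge\sqrt{s_{k-2}}+2^{-12}$, and
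$$\mu_{K+1}(\{1,\dots,N\})\ge16^{K+2}s_K\ge cN\log^2N .$$
The left side is at most $\pi(\operatorname{diam}+4^{K+1})^2$, and $4^{K+1}\le\sqrt{N-1}\le\operatorname{diam}$. ∎

*Proof of the upper bound in (7) and of (8).* Fix an error satisfying (6) and an $\varepsilon$-optimal process. Theorem 1(i) applies with $\lambda(s)=C\min\{L,\Delta/\sqrt s\}$. Put $m_r:=1+\min\{L,\Delta/r\}$. By (4),
$$S(t)\le Cm_rr^2,\qquad E(t)\le C\varepsilon m_rr^2\qquad\text{whenever }|x(t)|\le4r. \tag{12}$$
For $r\in2^{\mathbb Z}$, let $\tau_r$ be the total time spent in $A_r:=\{r\le|x|<2r\}$. By (9) and (12),
$$\tau_r\le Cm_r/\kappa(r). \tag{13}$$
For every $M>0$,
$$\sum_{r\in2^{\mathbb Z}}\frac1{\kappa(r)}\le C,\qquad \sum_{r\in2^{\mathbb Z}}\frac{\min\{M,\Delta/r\}}{\kappa(r)}\le C\Lambda(M). \tag{14}$$
Indeed, the second sum is at most $CM$. Using $1/\kappa\le r^{2-2\gamma_1}$ and splitting at $r=\Delta/M$ also bounds it by $CM^{2\gamma_1-1}\Delta^{2-2\gamma_1}$. Summing (13) gives $\tau\le C(1+\Lambda(L))$, which settles $n\ge3$.

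*Dimension one.* A process stays on one half-line, which by reflection may be taken to be $x>0$. With $\omega:=\sqrt{F^2+Gq}$,
$$G\ell=(\dot x+\omega)^2-2(F+\omega)\dot x .$$
The integral of the last term depends only on $x_0$. Hence the optimal process is $\dot x=-\omega$, with settling time $\int_0^{x_0}dx/\omega\le T_1$. The integral $T_1$ converges because $\gamma_1<1<\gamma_2$. A bounded Lipschitz error can make $F=0$ on any compact subinterval of $(0,\infty)$, which proves (8).

For an $\varepsilon$-optimal process, the same identity gives $-\dot E=(\dot x+\omega)^2/G$. Therefore
$$1\le\Big(1+\frac{\dot x}\omega\Big)^2-\frac{2\dot x}\omega\le-\frac{\dot E}q-\frac{2\dot x}\omega .$$
Integrate, applying (12) on each $A_r$. This gives $\tau\le2T_1+C\varepsilon\sum_rm_r/\kappa\le C(1+\varepsilon\Lambda(L))$.

*Dimension two.* For $L\le16$, the bound $\tau\le C(1+\Lambda(L))$ suffices, so let $L>16$. The radii with $\kappa(r)>L$ lie in two geometric tails and contribute at most $C$ by (13). There remain $O(\log L)$ radii with $\kappa\le L$. Fix one of them.

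Cover $A_r$ by a bounded number of closed discs of radius $r/10$ centered in $A_r$, and fix one disc $B$. On the concentric disc $B'$ of radius $2r/5$, one has $|F|\le CLr$ and $\operatorname{Lip}F\le CL$. Let $\theta:=c_1/L$, with $c_1$ small. Greedily cover the times spent in $B$ by nonoverlapping windows $[t_i,t_i+\theta]$ with $y_i:=x(t_i)\in B$. The windows are divided into three groups.

First, discard each window on which $S+E$ drops by more than $\sqrt L\,Q\theta$, where $S=E=0$ after $\tau$. By (12), their total length is at most $C\sqrt L/\kappa\le CL_*/\kappa$.

Each remaining window costs at most $\sqrt L\,Q\theta$. Since $Q\le Lr^2$, the Cauchy–Schwarz inequality gives $\int|v|\le CLr\theta$ on it. For small $c_1$, the state therefore stays within $r/10$ of $y_i$. Thus the window ends before $\tau$, costs at least $c_0Q\theta$ for a constant $c_0>0$, and satisfies
$$V^*(x(t_i+\theta))\le V^*(y_i)+\sqrt L\,Q\theta. \tag{15}$$

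Second, scan the remaining windows in order. Keep the first, and keep a later one if its value $V^*(y_i)$ is at least $c_0Q\theta/2$ below that of the last kept window. Suppose that $p\ge1$ windows in a row are skipped. From the start of the last kept window to the start of the last skipped one, $S$ drops by at least $pc_0Q\theta$, whereas $V^*$ drops by less than $c_0Q\theta/2$. Hence $E$ drops by at least $pc_0Q\theta/2$. By (12), the skipped windows have total length at most $C\varepsilon m_r/\kappa$.

Third, renumber the kept windows $1,\dots,M$. For $i<j$, consider the shortcut
$$\tilde x(s):=x(t_j+s)+(1-s/\theta)(y_i-y_j),\qquad0\le s\le\theta .$$
It joins $y_i$ to $x(t_j+\theta)$ inside $B'$. Its input differs from $v(t_j+s)$ by at most $CL|y_i-y_j|$, so it costs at most $C(\sqrt L\,Q+L^2|y_i-y_j|^2)\theta$. Together with (15), this gives
$$\tfrac12c_0Q\theta\,(j-i)\le V^*(y_i)-V^*(y_j)\le C\big(\sqrt L\,Q+L^2|y_i-y_j|^2\big)\theta .$$
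Take $k=\lceil C_1\sqrt L\rceil$ with $C_1$ large, and $N=\lfloor M/k\rfloor$. Then
$$|y_{ik}-y_{jk}|^2\ge c\,kQL^{-2}|i-j|,\qquad1\le i,j\le N .$$
If $N\ge L^{1/4}$, Lemma 2 gives $r^2\ge c\,kQL^{-2}N\log^2L$, so $M\theta\le CL_*/\kappa$. Otherwise $M\theta\le k(N+1)\theta\le CL^{-1/4}$.

Adding the three groups and comparing with (13) yields
$$\tau_r\le C\,\frac{1+\min\{L_*,\Delta/r\}+\varepsilon m_r}{\kappa(r)}+CL^{-1/4}.$$
Summing over the $O(\log L)$ radii and using (14) completes the proof. ∎

### D. Lower Bounds

The slow plants contain a long drift-free corridor from which every shortcut is expensive. Its walls come from a function that changes greatly along a curve on which its gradient is small. This idea is due to Whitney [14]; see [15] for a related construction with nested squares. The version below uses Peano's ordering [16].

**Lemma 3.** *Let $n\ge2$, $K\ge1$, and $N=3^{nK}$. Put $\chi=K^2$ if $n=2$ and $\chi=1$ otherwise. There are a smooth function $W$ and a polygonal path $\Gamma$ such that, with constants depending only on $n$:*

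1. *$\Gamma$ and the support of $W$ lie in $\{y_1\ge0,\ |y|\le C\sqrt{N\chi}\}$;*
2. *$|\nabla W|\le C\sqrt{N/\chi}$ and $\|\nabla^2W\|\le C$ everywhere;*
3. *$\Gamma$ joins a point where $W=N$ to $0$, has length at most $CN$, and $|\nabla W|\le C_0$ on $\Gamma$.*

*Proof.* Label the grid $\{0,\dots,3^K-1\}^n$ by $1,\dots,N$, starting at $0$, so that consecutive labels are neighbors and every aligned cube of side $3^k$ receives an interval of labels. Such an ordering is built from a single point as follows. Place three copies of a corner-to-corner ordering side by side, reflect the middle copy in the other coordinates, and concatenate. Repeat this while cycling through the coordinate directions. Finally, give the label $0$ to the remaining points of $\{-1,\dots,3^K\}^n$.

Put $P=\sqrt{N/\chi}$ and $d_k:=3^{nk/2}+3^{nk}/P$. For $0\le i\le3^K$, let $k(i)$ be the largest $k\le K$ with $3^k\mid i$. In every direction, separate the grid planes $i-1$ and $i$ by the distance $d_{k(i)}$. The resulting cube has side at most
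$$2\sum_{k=0}^K3^{K-k}d_k\le C\sqrt{N\chi}.$$
For $n=2$ the terms $3^{K-k}3^{nk/2}$ are all equal, which accounts for $\chi$. Labels of neighbors across a gap $d_k$ differ by at most
$$3^{n(k+1)}\le3^n\min\{d_k^2,\,Pd_k\}. \tag{16}$$
Indeed, for $k<K$ the two points either lie in one aligned cube of side $3^{k+1}$ or both have label $0$.

Define $W$ by tensor-product interpolation of the labels, using in each gap a rescaled copy of one smooth step that is constant near its endpoints. Set $W=0$ outside the cube. Consider a cell with side lengths $l_i$, whose label jumps in direction $i$ are at most $J_i$. On it,
$$|\partial_iW|\le CJ_i/l_i,\qquad |\partial_i\partial_jW|\le C\min\{J_i,J_j\}/(l_il_j).$$
Together with (16), this proves item 2.

Let $\Gamma$ visit the nodes in the order $N,\dots,1$ and end at the node with index $(-1,0,\dots,0)$. Translating this endpoint to $0$ gives item 1. Along each edge, $W$ changes by one over a distance of at least one, and its transverse derivatives vanish. Hence $|\nabla W|\le C_0$ on $\Gamma$.

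An edge of length $d_k$ leaves an aligned cube of side $3^k$, and each such cube is left once. Since $P\ge3^K/K$, the length of $\Gamma$ is at most
$$\sum_{k=0}^K3^{n(K-k)}d_k\le CN+(K+1)N/P\le CN .$$
This proves item 3. ∎

*Proof of the lower bound in (7).* The error $\delta=0$ gives $\mathcal T\ge T_0$. It remains to prove $\mathcal T\ge c\Lambda(L_*)$ and $\mathcal T\ge c\varepsilon\Lambda(L)$, and in each case the relevant $\Lambda$ may be assumed to exceed a large constant.

For $M=L_*$ or $M=L$, respectively, put $r:=\min\{1,\Delta/M\}$. Then
$$Mr\le\Delta,\qquad \Lambda(M)/2\le M/\kappa\le\Lambda(M). \tag{17}$$
Let $\bar x=(r,0,\dots,0)$. Choose a cutoff $\zeta$ equal to one on $|x-\bar x|\le r/4$ and zero on $|x-\bar x|\ge r/2$, with $|\nabla\zeta|\le C/r$. By (9),
$$|\zeta F_0|\le C\kappa r,\qquad\operatorname{Lip}(\zeta F_0)\le C\kappa. \tag{18}$$

*The term $\Lambda(L_*)$, $n\ge2$.* Take $W$ and $\Gamma$ from Lemma 3, with $K$ to be chosen so that $H:=\sqrt{\kappa N/\chi}\ge\kappa$. Use coordinates $x=\bar x+hy$, where $h=c_2r/\sqrt{N\chi}$. For small $c_2$, the path and the support of $W$ lie where $\zeta=1$.

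The map $\Pi(p):=(1-C_0/|p|)_+\,p$, with $\Pi(0)=0$, is $1$-Lipschitz. For a constant $A\ge1$, define
$$\delta(x):=-\zeta(x)F_0(x)+A\sqrt Q\;\Pi(\nabla W(y)).$$
Lemma 3 and (18) give
$$\sup|\delta|\le CAHr,\qquad\operatorname{Lip}\delta\le CAH\chi. \tag{19}$$

Let $x_0$ be the initial point of the path, and put
$$\Theta:=Nh/\sqrt Q=c_2H/\kappa\ge c_2 .$$
Since $F=0$ on the path, following it at speed $\sqrt Q$ reaches $\bar x$ at cost at most $CQ\Theta$. On $|x|\le r$ the error equals $-\zeta F_0$. The feedback $u_{1+\lambda}$ from the proof of Theorem 1, with $\lambda=C\kappa$, stays in that ball and finishes at cost at most $CQ$. Hence
$$V^*(x_0)\le C_2Q\Theta,$$
where $C_2$ does not depend on $A$.

Along any process, write $p=\nabla W(y)$. Since $p^\top\Pi(p)\ge|p|^2-C_0|p|$,
$$h\dot W\ge A\sqrt Q\,|p|^2-\big(AC_0\sqrt Q+|v|\big)|p|\ge-\frac{AC_0^2\sqrt Q}2-\frac{|v|^2}{2A\sqrt Q}.$$
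On an optimal process from $x_0$, $W$ falls from $N$ to $0$, and $\int|v|^2\le\|G\|C_2Q\Theta$. Integrating and dividing by $\sqrt Q$ gives
$$\Theta\le\frac{AC_0^2}2\,\tau+\frac{\|G\|C_2}{2A}\,\Theta .$$
Fix $A=\max\{1,\|G\|C_2\}$. Then $\tau\ge\Theta/(AC_0^2)\ge cH/\kappa$.

It remains to choose $K$. At $K=1$ one has $H=3^{n/2}\sqrt\kappa$, and each increment of $K$ multiplies $H$ by a factor in $[3/2,3^{n/2}]$. Fix a small $c_3\le1$. If $\Lambda(L_*)$ is large, (17) allows a choice with
$$\kappa\le3^{-n/2}c_3L_*\le H\le c_3L_* .$$
Since $(3/2)^K\le H\le L$, one has $K\le C\log(e+L)$, and so $H\chi\le Cc_3L$. For small $c_3$, (17) and (19) therefore imply (6). Finally, $\tau\ge cH/\kappa\ge c\Lambda(L_*)$.

*The term $\varepsilon\Lambda(L)$, $n\ge1$.* Take
$$\delta(x):=-\zeta(x)F_0(x)+\frac L2\Big(\frac12-\frac{|x|}r\Big)_+x .$$
For large $\Lambda(L)$, (17) and (18) imply (6). On the shell $r/8\le|x|\le r/4$, one then has $w\ge L|x|^2/8$ and $\alpha\le L|x|^2/16$. With $z=L/(4\|G\|)$, it follows that
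$$\Psi_z\ge z(w-\alpha-zD/4)\ge0$$
on the shell. By (3), $\ell\ge-z\dot V$ there. Every process from $\bar x$ crosses the shell, so $V^*(\bar x)\ge cLr^2$.

Since $F(\bar x)=0$, a process can rest at $\bar x$ with $v=0$ for the time $\varepsilon V^*(\bar x)/q(\bar x)$ and then continue optimally. This process is $\varepsilon$-optimal, and $\tau\ge c\varepsilon L/\kappa\ge c\varepsilon\Lambda(L)$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) If $n\ge2$ or $\varepsilon>0$, then $\mathcal T(\Delta,L,\varepsilon)\to\infty$ as $L\to\infty$, for every fixed $\Delta>0$.*

*(ii) If $\Lambda(L)\le c$, then $T_0\le\mathcal T(\Delta,L,0)\le\big(1+C\sqrt{\Lambda(L)}\big)T_0$.*

*Proof.* Part (i) follows from (7). For (ii), with $r=|x|$, one has $|w|/\alpha\le C\min\{L,\Delta/r\}/\kappa(r)\le C\Lambda(L)$. Apply Theorem 1(ii). ∎

The delay is caused by minimizing the cost. For every error satisfying (6), the high-gain feedback $u_{1+\lambda}$ with $\lambda=CL$ meets the original deadline $T_0$, although it requires knowledge of $L$.

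### E. Example

The design simulated in [1] has $g=I$, $R=I/2$, $V=|x|^2/2$, and $\alpha(s)=2s^{3/4}+s^{3/2}$. Here $D=4V$, and $\alpha(s)\ge3s$ by the arithmetic–geometric mean inequality. Thus Assumption 2 holds with $\vartheta=2/3$, and $T_0=2^{7/3}\pi/3^{3/2}\approx3.05$.

For the error $\delta=Lx$ with $L\ge3/2$, the designed feedback gives $\dot V=2LV-\alpha$, which is nonnegative at $V=1$. States with $V>1$ therefore never converge. By Theorem 1, the optimal processes for the same cost converge from every state within $\frac32(1+2L)T_0$.

For a globally Lipschitz model, fixed $\Delta>0$, and $L\to\infty$, Theorem 2 gives the following worst-case settling times.

| Dimension | Optimal processes | Fixed $\varepsilon\in(0,1]$ |
|---|---|---|
| $n=1$ | at most $T_1\approx4.86$ | order $\varepsilon\sqrt{L\Delta}$ |
| $n=2$ | order $\sqrt{L\Delta}/\log L$ | order $\varepsilon\sqrt{L\Delta}$ |
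| $n\ge3$ | order $\sqrt{L\Delta}$ | order $\sqrt{L\Delta}$ |

In three dimensions, as in [1], and for $L\ge1$, the worst-case settling time stays bounded exactly when the product $L\Delta$ does.

## IV. Conclusion

This paper analyzed the trajectories obtained by minimizing a model-based fixed-time cost on the true plant. Under a positivity margin and a sector bound, they converge exactly in fixed time. For quadratic designs with a constant invertible input matrix, a globally Lipschitz model, and $\gamma_1>1/2$, their worst-case settling time was determined up to constants in every dimension. From dimension two on, a small uniform identification error is not enough to preserve a deadline, and Theorem 2 gives the required trade-off between its size and its slope. Sharp bounds for state-dependent input matrices and for smoother error classes remain open.
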